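# Worst-Case Complexity and Depth Separation in Random Max-Pooling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In fully connected ReLU and Maxout networks, standard random parameters produce far fewer linear regions than the best parameters do. We show that max-pooling closes this gap on the logarithmic scale. Consider a Gaussian convolutional ReLU network with circular padding, stride-one pooling, $d$ input channels, $n\ge d$ hidden channels, and depth $L$. For every image size, every kernel, and every nontrivial box window, the network has at least $e^{cdL}$ affine pieces with probability at least $1-Le^{-cd}$, once $d$ exceeds a constant. For $n=O(d)$ this is $2^{\Theta(N)}$ pieces from $N$ neurons, which is the worst-case order. The variances are arbitrary. For a family containing $3\times3$ convolution with $2\times2$ pooling, we also prove a depth separation: on a fixed Gaussian input law, no network of depth $L'$ and width $e^{cL/L'}$ predicts a classifier computed by the random network appreciably better than chance. In the same family, without ReLU, we compute the expected number of pooling switches along a path exactly. It is geometric in the depth, with a base of order $\sqrt{\log K}$ for wide layers and windows of length $K$.

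## 1 Introduction

Depth allows a piecewise-affine network to have exponentially many linear regions [11] and to compute functions that shallower networks cannot approximate [17]. The known constructions use carefully coordinated weights. For random weights with controlled gradients, the expected density of regions is polynomial in the number of neurons at fixed input dimension [6, 7, 8, 18]. These results are commonly read as saying that the exponential power of depth is absent at initialization.

The paper [16] finds the sharp form of this principle for a Maxout unit with independent candidates, and it lists dependent candidates as an open direction. The most widely used maximum of dependent candidates is max-pooling. Its candidates share one bias, which cancels from every comparison, so bias anti-concentration is unavailable. What survives is the spherical-length viewpoint of [16]: switches measure how fast the *direction* of the vector of candidate differences turns, however small that vector is.

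We prove that this dependence reverses the principle. Random max-pooling networks attain the worst-case number of regions up to a constant in the exponent, and they witness depth separation.

The region bound has two ingredients. Modulo constants, a pooled stationary Gaussian signal has mean zero, and a nonlinear map with mean zero drives nearby inputs apart. A local kernel does not preserve stationarity at finite width, however, and we do not know that stationarity is stable. We therefore keep, layer by layer, only those inputs that remain nearly stationary. Repulsion makes the retained inputs nearly independent, and near-independence makes enough of them survive the next layer with high probability.

When the kernel is one pixel longer than the window, stationarity is exact on a subspace of periodic inputs. No selection is needed there, and we obtain both an exact switch law and an approximation lower bound.

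Gradient explosion caused by centering is known from the mean-field theory of batch normalization [21], and our probabilistic tools are classical. Section 8 gives the attributions.

## 2 Setup and main results

We define the architecture and state the general region bound. We then give the two results for the solvable family.

Pixels form a discrete torus $T=\mathbb Z_m\times T'$, where $T'$ is a possibly trivial product of cycles. The kernel is any nonempty $S\subseteq T$. The window is $P=\{0,\dots,K-1\}\times P'$, with $\emptyset\ne P'\subseteq T'$ and $2\le K<m$. The input $z^0=x$ has $d$ channels, and each of the $L$ layers has $n$ channels. Put

$$y_i^\ell(v)=b_i^\ell+\sum_j\sum_{h\in S}W^\ell_{ijh}\,z_j^{\ell-1}(v+h),\qquad v\in T. \tag{2.1}$$

A *pooling layer* outputs $z_i^\ell(v)=\max_{a\in P}\sigma(y_i^\ell(v+a))$. A *plain layer* outputs $z_i^\ell(v)=\sigma(y_i^\ell(v))$. The activation $\sigma$ is ReLU or the identity. At least one of any $r$ consecutive layers pools.

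All parameters are independent centered Gaussians. Within a layer, the weights have a common positive variance and the biases have a common variance, possibly zero. These variances are otherwise arbitrary.

**Definition 2.1** (Affine pieces). Let $R_L$ be the number of distinct affine maps that agree with $x\mapsto z^L(x)$ on some nonempty open set.

The number of linear regions and the number of activation regions are both at least $R_L$. An independent Gaussian linear readout almost surely leaves $R_L$ unchanged.

**Question 2.2.** Does the gap between average-case and worst-case complexity persist for these networks?

**Theorem 2.3** (Worst-case order with high probability). *There are $c,C>0$, depending only on $T,S,P,r$, such that for $C\le d\le n$ and $L\ge r$,*

$$\mathbb P\big[R_L\ge e^{cdL}\big]\ge(1-e^{-cd})^L,\qquad \mathbb E R_L\ge e^{cdL}. \tag{2.2}$$

*Every choice of parameters satisfies $R_L\le\exp\{CdL\log(2n/d)\}$.*

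Thus, if $n=O(d)$ and $L\le e^{cd/2}$, a typical network has $\log R_L=\Theta(N)$, where $N=n|T|L$ is the number of neurons. The theorem covers He initialization. It also covers weights so small that the network is typically a contraction.

For the remaining results, assume the following *tiling condition*: every layer pools, $p=K+1$ divides $m$, and the first coordinates of the elements of $S$ are equidistributed modulo $p$. An example is $3\times3$ convolution with $2\times2$ pooling on images whose side is divisible by three. A *stripe image* depends only on $v_1\bmod p$. On stripe images a pooling unit has $K$ distinct candidates, and a *switch* is a change of the maximal one.

Let $G_1,G_2,\dots$ be iid standard normals, and put $c_K=\mathbb E\max_{j\le K}G_j/\sqrt\pi$. Let $\Delta=(\Delta_1,\dots,\Delta_n)$ consist of independent copies of the gap between the two largest of $G_1,\dots,G_{K+1}$. With $\chi_k$ the norm of a standard Gaussian vector in $\mathbb R^k$, define

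$$A_{K,n}=\sqrt2\;\mathbb E\chi_{n-1}\;\mathbb E|\Delta|^{-1}. \tag{2.3}$$

**Theorem 2.4** (Exact switch law). *Assume the tiling condition, $n\ge2$, and $\sigma=\mathrm{id}$. Let $\zeta$ traverse a segment in $\mathbb R^d\setminus\{0\}$ that subtends the angle $\vartheta$, and use the inputs $x_j(v)=\zeta_j\mathbf 1\{v_1\equiv0\bmod p\}$. The expected number of switches of any unit in layer $\ell$ is*

$$c_K\,\vartheta\,A_{K,n}^{\,\ell-1}. \tag{2.4}$$

*One has $A_{K,n}>1$ for all $K,n\ge2$. As $n\to\infty$, $A_{K,n}\to(2/\mathbb E\Delta_1^2)^{1/2}$. This limit equals $(1-\frac{3\sqrt3}{4\pi})^{-1/2}\approx1.306$ for $K=2$ and is asymptotic to $\sqrt{2\log K}$ as $K\to\infty$.*

A large region count does not by itself rule out approximation by a simple function. The last theorem does. Let $f(x)=1$ if $y_1^L(0)\ge y_1^L((1,0))$, and let $f(x)=-1$ otherwise. This classifier compares two adjacent pixels of a final feature map.

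An *$(L',w)$-network* is any feedforward network with $L'$ hidden layers and a scalar affine output, in which each unit is a maximum of affine functions of the preceding layer and each layer uses at most $w\ge2$ affine functions. A ReLU unit uses two.

**Theorem 2.5** (Depth separation by a random network). *Assume the tiling condition and $d\ge2$, and let $x$ be a stripe image whose $dp$ values are iid standard normals. There is $c=c(K)>0$, and for each $\varepsilon>0$ there is $C=C(K,d,\varepsilon)$, with the following property. If $L\ge C$ and $n\ge C\log L$, then with probability at least $1-\varepsilon$ over the parameters, every $(L',w)$-network $F$ with $L'\log w\le cL$ satisfies*

$$\mathbb P_x\big[\operatorname{sgn}F(x)=f(x)\big]\le\tfrac12+\varepsilon. \tag{2.5}$$

Sections 3–5 prove Theorem 2.3, and Sections 6 and 7 prove the other two theorems. We freely use Gaussian concentration for Lipschitz functions and the Chernoff and Bernstein inequalities [19].

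## 3 Contrast dynamics near a constant image

Here we reduce the network to a homogeneous recursion for the differences between pixels. We first find a covariance that pooling preserves up to scale, and then relate patterns of the recursion to affine pieces.

On images depending only on $v_1$, pooling acts as $\phi(y)_v=\max_{0\le a<K}y_{v+a}$ on $\mathbb R^{\mathbb Z_m}$. Let $\Pi$ subtract the mean, and let $\tau_h$ be the shift by $h_1$. For a homogeneous piecewise-linear map $\psi$, let $\mathcal D$ be its finite set of linear pieces, and let $\mathcal C_D$ be the interior of $\{y:\psi(y)=Dy\}$. These cones are disjoint and cover the space up to a null set.

**Lemma 3.1** (Stationary fixed point). *There are a divisor $p>K$ of $m$, a number $\kappa>0$, and a shift-invariant inner product on the space $U$ of mean-zero $p$-periodic vectors, such that $\psi=\kappa^{-1/2}\Pi\phi:U\to U$ has the following properties.*

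1. *For a standard Gaussian $g$ in $U$, $\mathbb E\psi(g)=0$ and $\mathbb E\psi(g)\psi(g)^\top=I$.*
2. *For $b\ne0$, the function $b^\top\psi$ is not linear.*
3. *The ranges of the maps in $\mathcal D$ span $U$, and their kernels intersect in $\{0\}$.*

*Proof.* Let $\mathcal K$ be the convex hull of the shift averages of the matrices $qq^\top$, where $q$ is a unit vector in the image of $\Pi\phi$. This image is a nonzero finite union of closed polyhedral cones, so $\mathcal K$ is nonempty and compact. For $\Sigma\in\mathcal K$, let $\Phi(\Sigma)$ be the second-moment matrix of $\Pi\phi(Y)$, with $Y\sim N(0,\Sigma)$. It is shift-invariant and continuous in $\Sigma$.

The range of $\Sigma$ contains a nonzero $q$ from the image of $\Pi\phi$. Such a vector attains its maximum on $K$ consecutive sites. Hence $\phi(-q)$ takes both the smallest and the largest value of $-q$, and $\Phi(\Sigma)\ne0$. Therefore $\Phi/\operatorname{tr}\Phi$ maps $\mathcal K$ continuously into itself. Brouwer's theorem gives $\Phi(\Sigma)=\kappa\Sigma$ with $\kappa>0$. The range $U$ of this $\Sigma$ is spanned by $\Pi\phi(U)$.

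We next identify $U$. The space $\widetilde U=U+\mathbb R\mathbf 1$ is closed under shifts and under $\phi$. Let $p$ be the least common period of its elements, and regard them as vectors on $\mathbb Z_p$. We have $p>K$, since otherwise $\Pi\phi(U)=\{0\}$. By minimality of $p$ and shift invariance, no two coordinates agree on all of $\widetilde U$. So some $y\in\widetilde U$ has distinct entries.

Call $j\le p-1$ *attainable* if $\widetilde U$ contains a nonnegative vector $q$ whose support is a cyclic interval of length $j$. The vector $(\max y)\mathbf 1-y$ attains $p-1$. If $j\ge K$, then $-\phi(-q)$ attains $j-K+1$. If $j<K$, adding to $q$ its shift by one site attains $j+1$. These two moves lead from $p-1$ to $K$, and then to $1$. Thus $\widetilde U=\mathbb R^{\mathbb Z_p}$.

Give $U$ the inner product defined by $\Sigma^{-1}$. The vector $\mathbb E\psi(g)$ is shift-invariant and has mean zero, so it vanishes. This proves (1) and the assertion about ranges.

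For (2), write the function as $\sum_vb_v\phi(y)_v$ with $\sum_v b_v=0$. Choose $y$ so that $y_v=y_{v+1}$ are the two largest entries of the window at $v$, while the entries outside that window are larger and distinct. Every other window contains an outside site. Hence only $\phi_v$ has a kink at $y$, and linearity forces $b_v=0$.

Finally, take $y$ with distinct entries, the largest at $v$ and the second largest at $v+1$. The windows at $v$ and $v+1$ select these two sites. A vector $q$ in the kernel of the corresponding piece has $q_v=q_{v+1}$. A vector in all kernels is therefore constant, hence zero. □

Identify $U$ isometrically with $\mathbb R^u$. The shifts $\tau_h$ are then orthogonal. In a plain layer we read $\psi$ as the identity and $\mathcal D$ as $\{I\}$, so (1) and (3) still hold. Let $\Lambda\ge1$ be a Lipschitz constant for $\psi$ in both cases.

Fix a nonzero input $x_*$ that is constant in each channel. All its feature maps are constant, with values $\bar y_i^\ell$ and $\bar z_i^\ell$. Let $I_\ell$ be the set of *live* channels: those with $\bar y_i^\ell>0$ for ReLU, and all channels for the identity or for $\ell=0$. Put $k_\ell=|I_\ell|$. As long as these sets are nonempty, the $\bar y_i^\ell$ are conditionally iid nondegenerate centered Gaussians, and so are almost surely nonzero.

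Near $x_*$, the activation therefore passes the live channels and kills the others. Also, convolution maps constants to constants, and $\phi$ commutes with adding a constant. For small $X^0\in U^d$, the live part of $\Pi z^\ell(x_*+X^0)$ is thus a positive multiple, independent of $X^0$, of the state $X^\ell$ defined by

$$X_i^\ell=\psi(Y_i^\ell),\qquad Y_i^\ell=\frac1{\sqrt{k_{\ell-1}|S|}}\sum_{j\in I_{\ell-1}}\sum_{h\in S}G^\ell_{ijh}\,\tau_hX_j^{\ell-1},\qquad i\in I_\ell. \tag{3.1}$$

Here $G^\ell$ denotes the standardized weights. We use (3.1) for all $X^0\in U^d$, and we view $X^\ell$ as a $k_\ell\times u$ matrix.

An input *realizes the pattern* $(D_i^\ell)$ if $Y_i^\ell\in\mathcal C_{D_i^\ell}$ for all live channels. A pattern is *complete* if every layer uses every piece available to it.

**Lemma 3.2** (From patterns to pieces). *Almost surely, if $\mathcal N$ complete patterns are realized, then $R_L\ge\mathcal N/(|\mathcal D|!)^L$, where $\mathcal D$ refers to a pooling layer.*

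*Proof.* A realized pattern holds on an open cone, where $X^0\mapsto X^L$ is linear. The closed sets on which $z^L$ agrees with its affine pieces form a finite cover of the input space. So this linear map is induced by one of those pieces, and distinct linear maps require distinct pieces.

For fixed live sets and a fixed pattern, the linear map is a polynomial in the weights. Distinct paths through the channels and offsets give distinct monomials, with coefficients proportional to $D^L_{i_L}\tau_{h_L}\cdots D^1_{i_1}\tau_{h_1}$. There are finitely many such polynomials, so unequal ones almost surely take unequal values.

Suppose two complete patterns $D,D'$ give the same polynomial, and $D_i^\ell=D_j^\ell$. Then $B(D_i'^\ell-D_j'^\ell)A=0$ for all partial path products $A$ and $B$ of $D'$ before and after this factor. By completeness and Lemma 3.1(3), the ranges of the $A$'s span $U$ and the kernels of the $B$'s intersect trivially. Hence $D_i'^\ell=D_j'^\ell$. The two patterns therefore differ by a permutation of the pieces in each layer. □

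## 4 Repulsion of nearby inputs

We now show that pooling increases the part of one state that is orthogonal to another. We prove this first with high probability and then for negative moments of order proportional to the width.

Let $Y=M+\sqrt t\,g$, where $0<t\le1$ and $M\sim N(0,(1-t)I)$ is independent of the standard Gaussian $g$. If $F=\sum_jF_j$ is the Hermite decomposition of a square-integrable function, Mehler's formula gives $\operatorname{Var}\mathbb E[F(Y)\mid M]=\sum_{j\ge1}(1-t)^j\|F_j\|_2^2$. Consequently,

$$\operatorname{Var}\mathbb E[F\mid M]\le(1-t)\operatorname{Var}F, \tag{4.1}$$

$$t^{-1}\,\mathbb E\operatorname{Var}(F\mid M)\ge\operatorname{Var}F+(1-t)\|F_{\ge2}\|_2^2. \tag{4.2}$$

By Lemma 3.1 and compactness, $\omega:=\min_{|b|=1}\|(b^\top\psi)_{\ge2}\|_2^2$ lies in $(0,1]$ for the pooling map.

**Lemma 4.1** (Empirical conditional covariance). *Let $(\psi_i,M_i)$, $i\le k$, be independent pairs, each consisting of a $\Lambda$-Lipschitz self-map of $\mathbb R^u$ and a vector. Suppose that these pairs, and an orthogonal projection $Q$ of $\mathbb R^k$ of corank at most $u+1$, are measurable with respect to a $\sigma$-field $\mathcal H$. Let the $g_i$ be iid standard Gaussians independent of $\mathcal H$, and let $X$ have rows $X_i=\psi_i(M_i+\sqrt t\,g_i)$. Put $\Xi_i=t^{-1}\operatorname{Cov}(X_i\mid\mathcal H)$. For every $\delta>0$,*

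$$\frac{X^\top QX}{kt}\succeq\frac1k\sum_i\mathbb E\,\Xi_i-\delta I$$

*with probability at least $1-Ce^{-ck}$, where $c,C$ depend only on $u,\Lambda,\delta$.*

*Proof.* Put $Z=(X-\mathbb E[X\mid\mathcal H])/\sqrt t$. Its rows are independent. Given $\mathcal H$, they are centered $\Lambda$-Lipschitz functions of the $g_i$, hence subgaussian. Bernstein's inequality, applied entrywise, puts $Z^\top Z/k$ within $\delta/2$ of $k^{-1}\sum_i\mathbb E\,\Xi_i$ with the stated probability.

Let $Q'$ project onto the part of the range of $Q$ orthogonal to the columns of $\mathbb E[X\mid\mathcal H]$. Then $X^\top QX\succeq tZ^\top Q'Z$. Given $\mathcal H$, the quantity $\|(I-Q')Z\|_F^2$ is a sum of at most $u(2u+1)$ squares of subgaussian variables. It exceeds $\delta k/2$ with probability at most $Ce^{-ck}$. □

Consider one step of (3.1), conditionally on the earlier layers. Write $X,k,\hat z$ for the incoming state, its number of rows, and the unit vector along the live part of $\bar z$. A subscript $+$ marks the outgoing quantities.

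We use parameters $\rho\le1/4$, $\epsilon$, $\theta\le1/8$, $\eta$, and $s$. They are chosen in this order, with $\eta$ and $s/n$ small in terms of the first three. In this section and the next, unnumbered constants may depend on $\rho,\epsilon,\theta$. Numbered constants depend only on the architecture.

Reveal the biases and the standard Gaussian vectors $\xi_i=(\sum_jG_{ijh}\hat z_j)_{h\in S}$. They determine $I_+$ and $\hat z_+$. Put $C_0=2(1+|S|)$. For a large enough $H=H(\theta)$, Chernoff's inequality shows that

$$k_+\ge\frac n4,\qquad \sum_{i\le n}(1+|\xi_i|^2)\le C_0n,\qquad \sum_{i:\,|\xi_i|>H}(1+|\xi_i|^2)\le\theta n \tag{4.3}$$

with probability at least $1-Ce^{-cn}$. Call a live channel *tame* if $|\xi_i|\le H$. Under (4.3) there are at least $n/8$ tame channels. Lemmas 4.2 and 5.1 are conditional on revealed data satisfying (4.3).

Call $X$ *$\eta$-balanced* if

$$\|X^\top X/k-I\|\le\eta,\qquad |X^\top\hat z|\le\eta\sqrt k.$$

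For such a state the $Y_i$ are independent, with

$$Y_i\sim N(\mu_i,\Sigma),\qquad |\mu_i|\le\eta|\xi_i|,\qquad \|\Sigma-I\|\le2\eta. \tag{4.4}$$

Indeed, $\mu_i=(k|S|)^{-1/2}\sum_h\xi_{ih}\tau_hX^\top\hat z$, and $\Sigma$ is the average over $h\in S$ of $\tau_hX^\top(I-\hat z\hat z^\top)X\tau_h^\top/k$.

Call $X$ *spread* if every $Y_i$ lies in some cone $\mathcal C_D$ and each cone contains at least $c_0n$ of them. When $\eta\le1/8$ and $\eta H\le1$, a tame channel falls in each cone with probability bounded below. We can therefore fix $c_0>0$ such that every $\eta$-balanced state satisfies

$$\mathbb P[X\text{ is not spread}]\le Ce^{-cn}. \tag{4.5}$$

For a second state $X'$, let $Q$ project onto the orthogonal complement of $\hat z$ and the columns of $X'$. Define

$$\tilde t=\lambda_{\min}(X^\top QX/k),\qquad t=\min\{\tilde t,1-\rho\},\qquad V=\Big(\frac{1-\rho}{t}\Big)^s\ge1.$$

The two states *agree* if $Y_i$ and $Y_i'$ lie in the same cone for every live $i$. Put $\gamma=\log(1+\rho\omega)\le\rho$. Let $\gamma_\ell=\gamma$ in a pooling layer and $\gamma_\ell=0$ in a plain layer.

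**Lemma 4.2** (Repulsion). *Fix $\rho$ and $\epsilon$. Suppose $\theta$, and then $\eta$ and $s/n$, are small enough, and $n$ is large enough. If $X$ is $\eta$-balanced and $t>0$, then*

$$\mathbb E[V_+;\ X\text{ spread}]\le1+2e^{(\epsilon-\gamma_\ell)s}V, \tag{4.6}$$

$$\mathbb E[V_+;\ X\text{ spread},\ X\text{ and }X'\text{ agree}]\le3e^{(\epsilon-\gamma_\ell)s}V. \tag{4.7}$$

*Proof.* We establish the typical gain, bound the chance of a large loss, and then integrate.

Condition further on the components of the weight vectors $G_{i\cdot h}$ in $\ker Q$. This determines all $Y_i'$ and hence $Q_+$. The remaining covariance of $Y_i$ is an average of conjugates of $X^\top QX/k$, so it is at least $tI$. On an enlarged probability space we may write

$$Y_i=M_i+\sqrt t\,g_i,\qquad M_i\sim N(\mu_i,\Sigma-tI).$$

Here the channels are independent, and the $g_i$ are standard Gaussians independent of the $\sigma$-field $\mathcal H$ generated by the conditioning and the $M_i$.

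Since $1-t\ge\rho$, the law of $M_i$ in a tame channel tends uniformly to $N(0,(1-t)I)$ in total variation as $\eta\to0$. The Gaussian Poincaré inequality gives $0\preceq\Xi_i\preceq\Lambda^2I$. Under the limiting law, (4.2) gives $\mathbb E\,\Xi_i\succeq e^{\gamma_\ell}I$. At most $4\theta k_+$ live channels are not tame. Lemma 4.1 therefore yields

$$\mathbb P\big[\tilde t_+<e^{\gamma_\ell-\epsilon}t\big]\le Ce^{-cn}. \tag{4.8}$$

Next fix an assignment $(D_i)$ that uses each piece at least $c_0n$ times, and let $Z$ have rows $D_ig_i$. Let $Q'$ project onto the part of the range of $Q_+$ orthogonal to the columns of the matrix with rows $D_iM_i$. This projection is $\mathcal H$-measurable and has corank at most $2u+1$. If the assignment is realized, then $X_+^\top Q_+X_+\succeq tZ^\top Q'Z$.

By Lemma 3.1(3), $\max_D|D^\top b|\ge c$ for all unit vectors $b$. Thus $Zb$ has independent Gaussian coordinates, at least $c_0n$ of which have variance bounded below. For large $n$, the conditional covariance of $Q'Zb$ has at least $c_0n/2$ eigenvalues bounded below. For small $\delta$ it follows that

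$$\mathbb P\big[|Q'Zb|\le2\delta\sqrt n\big]\le(C\delta)^{c_0n/2}.$$

Also $\mathbb P[\|Z\|>\sqrt n/\delta]\le e^{-cn/\delta^2}$. A union bound over a $\delta^2$-net of unit vectors and over all assignments gives

$$\mathbb P\big[X\text{ spread},\ \tilde t_+\le\delta^2t\big]\le|\mathcal D|^n\Big((3/\delta^2)^u(C\delta)^{c_0n/2}+e^{-cn/\delta^2}\Big)\le\delta^{c_0n/4} \tag{4.9}$$

for all $\delta\le\delta_0$, where $\delta_0<1$ is a constant.

Integrating the tails (4.8) and (4.9) gives, for $s\le c_0n/16$,

$$\mathbb E\big[(t/\tilde t_+)^s;\ X\text{ spread}\big]\le e^{(\epsilon-\gamma_\ell)s}+C\delta_0^{-2s}e^{-cn}+2\delta_0^{\,c_0n/4-2s}.$$

For small $s/n$ and large $n$, this is at most $2e^{(\epsilon-\gamma_\ell)s}$. Since $V_+\le1+V(t/\tilde t_+)^s$, we obtain (4.6).

For (4.7), it remains to show that $\mathbb P[\text{agree}]\le e^{-\gamma_\ell s}V$. This is trivial in a plain layer. In a pooling layer with $t<1/2$, it follows from $V\ge(3/2)^s\ge e^{\gamma s}$.

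Suppose instead that $t\ge1/2$. In a tame channel, $|M_i|\le C$ with probability at least $1/2$. On that event, $Y_i$ falls in each cone with conditional probability at least $c$ given $\mathcal H$. There are at least two cones, by Lemma 3.1(2). Independence of the channels gives $\mathbb P[\text{agree}]\le e^{-cn}\le e^{-\gamma s}$. □

## 5 Selection of stationary inputs

A layer may push a given balanced state out of balance. We show that, in a family of nearly orthogonal states, a fraction stays balanced with high probability. We then iterate to prove Theorem 2.3.

Put

$$c_1=(6400\Lambda^2uC_0)^{-1},\qquad \rho=(c_1/40)^2,\qquad a=4uC_0\eta^2n. \tag{5.1}$$

**Lemma 5.1** (Selection). *Suppose $\theta\le\sqrt\rho$, $\eta$ is small enough, and $a$ is large enough. Let $\nu$ be a probability measure on $\eta$-balanced states with $(\nu\otimes\nu)\{t<1-2\rho\}\le e^{-a}$. With probability at least $1-32e^{-c_1a/8}$,*

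$$\nu\{X:\ X_+\text{ is }\eta\text{-balanced}\}\ge e^{-a}/16.$$

*Proof.* A second-moment bound gives a stronger conclusion with small probability, and concentration then amplifies that probability.

Let $\mathcal L_{X,i}$ be the density of $N(0,I)$ with respect to $N(\mu_i,\Sigma)$, evaluated at $Y_i$. Put $\mathcal L_X=\prod_{i\in I_+}\mathcal L_{X,i}$. A Gaussian integral and (4.4) give, for $\eta\le1/8$,

$$\mathbb E\mathcal L_{X,i}^2=\frac{\det\Sigma}{\sqrt{\det(2\Sigma-I)}}\,e^{\mu_i^\top(2\Sigma-I)^{-1}\mu_i}\le e^{a_i},\qquad a_i:=4u\eta^2(1+|\xi_i|^2).$$

By (4.3), $\sum_ia_i\le a$. Hence $\mathbb E\mathcal L_X\mathcal L_{X'}\le e^a$ for every pair of balanced states.

If $t\ge1-2\rho$ and $\eta\le\rho$, then $\operatorname{Cov}(Y_i\mid Y_i')\succeq tI\succeq(1-4\rho)\Sigma$. After whitening $Y_i$, (4.1) and Cauchy–Schwarz give

$$\mathbb E\mathcal L_{X,i}\mathcal L_{X',i}\le1+2\sqrt\rho\,(e^{a_i}-1).$$

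In tame channels $a_i\le1$ for small $\eta$, so this is at most $e^{4\sqrt\rho\,a_i}$. The other channels together contribute a factor of at most $e^{\theta a}$. The hypothesis on $\nu$ now gives

$$\iint\mathbb E\mathcal L_X\mathcal L_{X'}\,d\nu\,d\nu\le e^{5\sqrt\rho\,a}+1\le2e^{c_1a/8}. \tag{5.2}$$

Define

$$\mathcal Z=\int\mathcal L_X\,\mathbf 1\{\mathcal L_X\le4e^a,\ X_+\text{ is }(\eta/2)\text{-balanced}\}\,d\nu(X).$$

Under the law with density $\mathcal L_X$, the first condition fails with probability at most $1/4$, by Markov's inequality. Under the same law the rows of $X_+$ are iid copies of $\psi(g)$. By Lemma 3.1(1) and Chebyshev's inequality, the second condition fails with probability at most $C/(\eta^2n)\le1/4$. Thus $\mathbb E\mathcal Z\ge1/2$. The Paley–Zygmund inequality and (5.2) show that $E=\{\mathcal Z\ge1/4\}$ has probability at least $e^{-c_1a/8}/32$. On $E$, a set of states of measure at least $e^{-a}/16$ has $(\eta/2)$-balanced outputs.

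Regard $E$ as a subset of the standard Gaussian space of unrevealed weights. Moving those weights by at most $\delta=\eta\sqrt n/(40\Lambda)$ changes the output of every balanced state by at most

$$\Lambda\|\Sigma\|^{1/2}\delta\le\eta\sqrt{k_+}/10$$

in Frobenius norm. Such a change takes an $(\eta/2)$-balanced state to an $\eta$-balanced one. The conclusion therefore holds whenever $\operatorname{dist}(\cdot,E)<\delta$.

For standard Gaussian measure, $\mathbb P(E)\,\mathbb P[\operatorname{dist}(\cdot,E)\ge\delta]\le e^{-\delta^2/4}$ [10]. Since $\delta^2=c_1a$, the lemma follows. □

*Proof of Theorem 2.3.* Take $\rho$ from (5.1), put $\epsilon=\gamma/(40r)$, and fix $\theta$ as required by Lemmas 4.2 and 5.1. Let $s$ be a sufficiently small constant multiple of $d$, and define $\eta$ by $a=\epsilon s$. Since $d\le n$, both $s/n$ and $\eta$ are as small as required. Since $d\ge C$, both $a$ and $n$ are as large as required.

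We construct probability measures $\nu_\ell$ on inputs $X^0$, each depending only on the first $\ell$ layers, under which $X^\ell$ is $\eta$-balanced. We track

$$\mathcal E_\ell=\iint V_\ell\,d\nu_\ell\,d\nu_\ell,\qquad \mathcal F_\ell=\iint V_\ell\,\mathbf 1\{\text{agree in layers }1,\dots,\ell\}\,d\nu_\ell\,d\nu_\ell.$$

Let $\nu_0$ be the law of $\sqrt d$ times a uniform orthonormal $u$-frame in $\hat z^\perp$. For two independent samples, all eigenvalues of $X^\top QX/d$ are at most one, so $V_0\le\det(X^\top QX/d)^{-s}$. This determinant has Wilks' distribution: it is a product of independent $\mathrm{Beta}(\alpha_j,u/2)$ variables with $\alpha_j=(d-u-j)/2$, $1\le j\le u$ [12]. For $s\le d/8$ and large $d$,

$$\mathcal E_0=\mathcal F_0\le\prod_{j=1}^u\frac{\Gamma(\alpha_j-s)\,\Gamma(\alpha_j+u/2)}{\Gamma(\alpha_j)\,\Gamma(\alpha_j-s+u/2)}\le C\le e^{5a}.$$

Let $\nu_\ell$ be $\nu_{\ell-1}$ conditioned on the inputs that are spread in layer $\ell$ and have an $\eta$-balanced output. Suppose $\mathcal E_{\ell-1}\le e^{5ra}$. Since $t<1-2\rho$ implies $V\ge e^{\rho s}$, the measure of such pairs is at most $e^{5ra-\rho s}\le e^{-a}$. Thus Lemma 5.1 applies.

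Call the step successful if the following hold:

- (4.3) and the conclusion of Lemma 5.1 hold;
- the inputs that are not spread have mass at most $e^{-a}/32$;
- the two random quantities in (4.6) and (4.7), integrated against $\nu_{\ell-1}\otimes\nu_{\ell-1}$, exceed their integrated bounds by a factor of at most $e^a$. For (4.7) we integrate only over pairs that have agreed so far.

By (4.5) and Markov's inequality, the conditional probability of failure is at most

$$Ce^{-cn}+32e^{-c_1a/8}+Ce^{a-cn}+2e^{-a}\le e^{-c'd}.$$

On success, the retained mass is at least $e^{-a}/32$. We may assume $3\cdot32^2\le e^a$, and so

$$\mathcal E_\ell\le e^{5a}\max\{1,e^{-\gamma_\ell s}\mathcal E_{\ell-1}\},\qquad \mathcal F_\ell\le e^{5a-\gamma_\ell s}\mathcal F_{\ell-1}. \tag{5.3}$$

Since $5ra\le\gamma s$, each pooling layer restores $\mathcal E_\ell\le e^{5a}$. At most $r-1$ plain layers occur in a row, so the hypothesis $\mathcal E_\ell\le e^{5ra}$ persists.

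All steps succeed with probability at least $(1-e^{-c'd})^L$. There are at least $L/(2r)$ pooling layers, so on that event

$$\mathcal F_L\le\exp\{10aL-\gamma sL/(2r)\}=e^{-\gamma sL/(4r)}.$$

Under $\nu_L$, almost every input realizes a complete pattern. Because $V\ge1$, two independent samples have the same pattern with probability at most $\mathcal F_L$. By Cauchy–Schwarz, at least $1/\mathcal F_L$ complete patterns are realized. For large $d$, the factor lost in Lemma 3.2 is absorbed in the exponent. This proves the probability bound in (2.2), and the expectation bound follows after decreasing $c$.

For the upper bound, take a convex polyhedron on which $z^{\ell-1}$ is affine. The next layer is affine on each cell cut from it by at most $n|T|^2$ hyperplanes in dimension $d|T|$. There are at most $(en|T|/d)^{d|T|}$ such cells. Multiplying over the layers completes the proof. □

## 6 The exact switch law

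Under the tiling condition each pooled channel is a constant minus a single spike. This section uses that structure to compute the growth of spherical length.

On stripe images, sum the weights within each residue class. The network becomes one on $\mathbb Z_p$, $p=K+1$, with kernel $\mathbb Z_p$ and iid Gaussian weights. The window at $v$ omits only the site $v-1$. If $y_{(1)}\ge y_{(2)}$ are the two largest entries of $y$, with the largest at $J$, then

$$\phi(\sigma(y))=\sigma(y_{(1)})\mathbf 1-\big(\sigma(y_{(1)})-\sigma(y_{(2)})\big)\mathbf e_{J+1}, \tag{6.1}$$

where $\mathbf e_v$ is the indicator of $v$.

We use the spherical-length law of [16, Lemma 6.2]. It states that, for $K$ iid isotropic Gaussian linear forms and an absolutely continuous curve on the unit sphere, the expected number of changes of the maximal form is $c_K$ times the length of the curve.

*Proof of Theorem 2.4.* Condition on the first $\ell-1$ layers. The path splits into finitely many intervals, on each of which $z_j^{\ell-1}$ equals $-q_j\mathbf e_{v_j}$ modulo constants, with fixed sites $v_j$ and an affine vector $q$. For $\ell=1$ we have $q=-\zeta$. Afterwards, $q$ is the continuous vector of gaps in (6.1).

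Assume inductively that $q$ never vanishes. On one interval, up to a term independent of $v$,

$$y_i^\ell(v)=-\sum_jW_{i,j,v_j-v}\,q_j.$$

Different pairs $(i,v)$ use disjoint sets of weights, so these are iid isotropic linear forms in $q$. Almost surely no tie occurs at an interval endpoint. Each unit therefore has on average $c_K\operatorname{Len}(q/|q|)$ switches. The first channel has finitely many ties, and the second almost surely has none at those times. Hence the next gap vector $q_+$ never vanishes either.

At a fixed path parameter, write $\dot q=\alpha q+\beta|q|\nu$, where $\nu\perp q$ is a unit vector and $\beta\ge0$ is the spherical speed. The values of the linear forms at $\nu$ are independent of their values at $q$. After a common rescaling,

$$q_+=\Delta,\qquad \dot q_+=\alpha\Delta+\sqrt2\,\beta g,$$

where $g$ is a standard Gaussian in $\mathbb R^n$, independent of $\Delta$. The new spherical speed is distributed as $\sqrt2\,\beta\chi_{n-1}/|\Delta|$, with $\chi_{n-1}$ independent of $\Delta$. By Tonelli's theorem, each layer multiplies the expected length by $A_{K,n}$. The initial length is $\vartheta$, which proves (2.4).

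The density of $\Delta_1$ at $\delta>0$ is proportional to

$$e^{-\delta^2/4}\int_{\mathbb R}e^{-y^2}\,\mathbb P[G_1\le y-\delta/2]^{K-1}\,dy.$$

Its ratio to the density of $\sqrt2|G_1|$ is bounded and strictly decreasing. Thus $A_{K,n}$ is finite, and $\Delta_1$ is strictly stochastically smaller than $\sqrt2|G_1|$. This gives $A_{K,n}>\mathbb E\chi_{n-1}\,\mathbb E\chi_n^{-1}=1$.

The bounded density also gives $\mathbb P[|\Delta|\le\delta\sqrt n]\le(C\delta)^n$. Hence $\sqrt n/|\Delta|$ is uniformly integrable, and the law of large numbers gives the limit in $n$.

For $K=2$, polar coordinates in the mean-zero plane give $\Delta_1=\sqrt2\,\chi_2\sin\varphi$, with $\varphi$ uniform on $[0,\pi/3]$. Therefore $\mathbb E\Delta_1^2=2-3\sqrt3/(2\pi)$.

For large $K$, condition on the second largest value $Y$. Then $\Delta_1$ is a Gaussian overshoot above $Y$. Its conditional second moment is asymptotic to $2/Y^2$ as $Y\to\infty$, and it is always $O(1+Y^2)$. We have $Y/\sqrt{2\log K}\to1$ in probability, and $\mathbb P[Y<\sqrt{\log K}]$ decays faster than any power of $K$. It follows that $\mathbb E\Delta_1^2\sim1/\log K$. □

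## 7 Noise sensitivity and depth separation

We show that the random classifier decorrelates under exponentially small input noise. Shallower networks are stable at that scale, so they cannot correlate with it.

*Proof of Theorem 2.5.* Work on $\mathbb Z_p$ as in Section 6, and let $U$ now be the mean-zero subspace with its usual inner product. Fix a small $\delta>0$ and two inputs $x,x'$.

Given the earlier layers, write the preactivations of channel $i$ at these inputs as $\beta_i\mathbf 1+Y_i$ and $\beta_i'\mathbf 1+Y_i'$, with $Y_i,Y_i'\in U$. The channels are iid. The pair $(\beta_i,\beta_i')$ depends on the bias and the sums $\sum_hW_{ijh}$, while $(Y_i,Y_i')$ depends on the centered filters. These two Gaussian pairs are therefore independent. Call the layer *$t$-fresh* if $\operatorname{Cov}Y_i$ is nonsingular on $U$ and

$$\operatorname{Cov}(Y_i\mid Y_i')\succeq t\operatorname{Cov}Y_i.$$

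Put $\Psi_\beta(y)=\Pi\phi(\sigma(\beta\mathbf 1+y))$. These maps are uniformly Lipschitz and vanish at zero. Let $X$ have rows $\Psi_{\beta_i}(Y_i)$, define $X'$ likewise, and let $Q$ project orthogonally to the columns of $X'$. Up to a common factor, the next layer has covariance $\sum_h\tau_hX^\top X\tau_h^\top$ and conditional covariance at least $\sum_h\tau_hX^\top QX\tau_h^\top$. It is therefore $t_+$-fresh for

$$t_+=\lambda_{\min}(X^\top QX)/\lambda_{\max}(X^\top X), \tag{7.1}$$

whenever the numerator is positive.

*Growth of freshness.* Suppose a layer $\ell\ge2$ is $t$-fresh, with $0<t\le1-\delta$. By (6.1), $\operatorname{Cov}Y_i$ is a multiple of the identity, and by homogeneity we may assume it equals $I$. Shift invariance gives $\mathbb E[X_i\mid\beta_i]=0$. Together with (6.1), it also gives $\mathbb EX_iX_i^\top=\kappa I$, where $\kappa$ is bounded in terms of $K$.

For $\beta\in[0,\infty]$ and $b\in U\setminus\{0\}$, the function $b^\top\Psi_\beta$ is not linear; here $\Psi_\infty=\Pi\phi$. Indeed, it vanishes on the vectors $\Pi(\mathbf e_v+\mathbf e_{v'})$, $v\ne v'$, which span $U$ because $p\ge3$. It is not identically zero, since $\Psi_\beta$ takes a nonzero multiple of each $\Pi\mathbf e_v$ as a value. By compactness, $\|(b^\top\Psi_\beta)_{\ge2}\|_2^2\ge\omega'>0$ for all such $\beta$ and all unit $b$.

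Split $Y_i=M_i+\sqrt t\,g_i$ as before, and let $\mathcal H$ be generated by all $M_i,Y_i',\beta_i,\beta_i'$. Since $\mathbb P[\beta_i\ge0]\ge1/2$, (4.2) gives

$$\mathbb E\,\Xi_i\succeq\big(\kappa+(1-t)\omega'/2\big)I.$$

Apply Lemma 4.1 to the numerator of (7.1) and Bernstein's inequality to its denominator, each with tolerance $\delta\omega'/8$. With probability at least $1-C_\delta e^{-c_\delta n}$,

$$t_+\ge t\big(1+c_2(1-t)\big), \tag{7.2}$$

where $c_2>0$ depends only on $K$.

*The first layer.* Let $\tilde x$ be an independent copy of $x$, and put $x_\alpha=x\cos\alpha+\tilde x\sin\alpha$. Take $x'=x_{2\pi/J}$ for a large integer $J$.

Distinct conjugate pairs of frequencies have independent filter coefficients. At each nonzero frequency, the conditional fraction of variance is the squared sine of the Hermitian angle between the Fourier coefficient vectors of $x$ and $x'$ in $\mathbb C^d$. Their wedge product is $\sin(2\pi/J)$ times the corresponding product for $x$ and $\tilde x$, which is almost surely nonzero since $d\ge2$.

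Thus, with probability at least $1-\delta$ over the inputs, the first layer is $c_\delta J^{-2}$-fresh and its covariance has condition number at most $C_\delta$. Absorb the square root of the normalized covariance into $\Psi_\beta$. The rows of $X$ still have conditional mean zero and second moment $\kappa I$, now with $\kappa\ge c_\delta$ by compactness. So (4.2) and Lemma 4.1 give $t_+\ge t/2$ with probability at least $1-C_\delta e^{-c_\delta n}$.

*Decorrelation.* By (7.2), freshness reaches $1/2$ within $C(K)\log J+C_\delta$ layers. It reaches $1-\delta$ within $C_\delta$ further layers and then stays at least $1-\delta$. Take $J=\lceil e^{c_3L}\rceil$, with $c_3=c_3(K)>0$ small. If $L\ge C$ and $n\ge C\log L$, a union bound shows that layer $L$ is $(1-\delta)$-fresh with probability at least $1-2\delta$.

On that event $f(x)$ has conditional mean zero, and (4.1) bounds the conditional expectation of $f(x)f(x')$ by $\sqrt\delta$. Let $\mathcal T$ be the Gaussian noise operator $\mathcal Tg(x)=\mathbb E[g(x')\mid x]$. Then $0\preceq\mathcal T\preceq I$, and, averaging over the parameters,

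$$\mathbb E\|\mathcal Tf\|_2^2\le\mathbb E\langle f,\mathcal Tf\rangle\le\sqrt\delta+2\delta.$$

For $\delta$ small in terms of $\varepsilon$, Markov's inequality gives $\|\mathcal Tf\|_2\le\varepsilon$ with probability at least $1-\varepsilon$.

*Stability of shallower networks.* Let $g=\operatorname{sgn}F$ for an $(L',w)$-network $F$. On the ellipse $\alpha\mapsto x_\alpha$, an affine function either vanishes identically or has at most two zeros. Each layer therefore splits an arc into at most $w^2$ arcs. So $g$ is constant on each of at most $3w^{2L'}$ open arcs, which cover the ellipse apart from their endpoints.

The cyclic sequence $g(x_{2\pi j/J})$ thus has at most $6w^{2L'}$ changes. All its consecutive pairs have the same law, which gives $\mathbb P[g(x)\ne g(x')]\le6w^{2L'}/J$. Therefore

$$|\langle f,g\rangle|\le|\langle\mathcal Tf,g\rangle|+\|g-\mathcal Tg\|_1\le\varepsilon+12w^{2L'}/J\le2\varepsilon$$

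when $L'\log w\le c_3L/4$ and $L$ is large. This holds simultaneously for all such $F$ and proves (2.5). □

## 8 Relation to prior work, limitations, and outlook

The earlier average-case theorems are consistent with these results because their hypotheses exclude pooling. Hanin and Rolnick [8, Theorem 5] assume untied weights. Tseran and Montúfar [18] require bounded conditional densities for the biases of the candidates, and [16] requires independent candidates. The pathwise recursion of Goujon et al. [6] starts from a bounded switch density for each unit. Theorem 2.3 shows that the shared biases of a pooling unit can restore worst-case growth, even for arbitrarily small weights.

For convolutional ReLU networks without pooling, Xiong et al. [20] compute the generic count for one layer and bound the maximum for several layers. Escobar et al. [3] count the regions of a single pooling layer. Exponential trajectory growth under random weights was studied for saturating activations with large variance in [14, 15]. Özkan and Hirsch [13] prove exponential counts for small random perturbations of the tent-map construction. Our networks are centered at zero and have no variance threshold. Theorem 2.5 gives the kind of depth–width tradeoff that Telgarsky [17] obtains from designed weights.

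Several tools are borrowed. The closest mechanism is due to Yang et al. [21], who derive gradient explosion for batch normalization at a symmetric infinite-width fixed point. The Hermite description of correlations across layers follows [2]. Negative powers of a distance are standard Lyapunov functions in random dynamics [1, 4]. Amplifying a second-moment bound by concentration goes back to Frieze [5], and the rotation argument in Section 7 is Kane's [9]. What is added here is the fixed-point analysis of pooling, the coupling of repulsion with selection that avoids any stability assumption, and the three resulting theorems.

The results require circular padding and stride one, and their constants depend on the image size. Theorem 2.3 needs sufficiently many input channels. It finds its regions near constant images and does not bound their volume. Theorems 2.4 and 2.5 concern stripe images, which fill the input space only when $T=\mathbb Z_{K+1}$. The oscillations lie in the contrast between pixels, which may be exponentially smaller than the activations themselves.

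The main remaining question is whether switches grow exponentially along typical input paths for every local kernel and window. Zero padding, non-Gaussian weights, and trained networks are also open.
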